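\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bbm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbbm{1}}
\DeclareMathOperator{\soft}{softmax}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newcommand{\dsos}{\deg_{\mathrm{sos}}}

\title{Convexifying Softmax Attention: Exact convex programs and their limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing finite convex reformulations of attention training first remove the softmax, replacing it with an elementwise activation or with weights that ignore the input. We show that it can be kept. We consider multi-head softmax self-attention with trainable queries, keys and positional bias, a convex loss, and weight decay on the value and output weights. With enough heads, the training problem is equivalent to a finite convex program with a group Lasso or nuclear norm penalty. The program of Ergen, Neyshabur and Mehta is the special case in which queries and keys are zero. We also prove two converse results for scalar outputs. First, a finite semialgebraic reformulation exists for every dataset if and only if the bias can shift all token scores independently, up to a common constant. Second, for $N$ samples of $n$ tokens in dimension $d$, our program has size $N^{O(d^2+n)}$, and in the worst case every exact semidefinite formulation has size $N^{\Omega(d^2+n)}$. Neither converse uses a complexity assumption.
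\end{abstract}

\section{Introduction}
Softmax self-attention is the defining component of transformers \citep{vaswani}, and it is a major obstacle to understanding their training problem. For two-layer ReLU networks, \citet{pilanci} showed that training with weight decay is equivalent to a finite convex program. Their argument uses the fact that a ReLU has finitely many activation patterns on a training set. A softmax head has a continuum of attention patterns, so the argument does not carry over.

One line of work obtains finite programs by changing the layer. \citet{sahiner} treated self-attention with linear and ReLU activations, and described a direct convex analysis of softmax as intractable. \citet{ergen} replaced the attention matrix by trainable weights in the unit simplex and proved that the resulting problem is a group Lasso over token positions. However, their weights are the same for every input, so their attention layer is a linear map and cannot select tokens by content. For multiple outputs, they also replace weight decay by a squared $\ell_1$ penalty.

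A second line of work keeps the softmax. \citet{tadipatri} related multi-head attention to a convex problem in function space, whose regularizer is defined through a continuum of heads. Recently, \citet{raikova} showed that on one fixed input, the closed convex hull of bias-free heads with free scalar queries and keys is a polytope. The same paper rules out finite lifts for ordered or tied keys by proving that those hulls are not semialgebraic. These results do not give a finite program for heads whose query and key weights are shared across a training set.

In this paper, we obtain such a program. We use a classical identity from discrete choice theory: a softmax is the expected argmax under Gumbel noise \citep{mcfadden}. That literature also reduces mixtures of utility maximizers to finitely many cells of an arrangement \citep{kitamura,gu}. Our observation is that a trainable positional bias can absorb the Gumbel noise for all samples and all queries at once. We then show that this condition on the bias is necessary, and that the resulting program cannot be made much smaller.

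\subsection{Contributions}
\begin{itemize}
\item We derive exact finite convex programs for softmax attention with scalar outputs, with vector or sequence outputs under standard weight decay, and with a gated ReLU fully connected network (FCN) layer. Theorems \ref{th:scalar}--\ref{th:fcn} are the softmax counterparts of Theorems 1--3 of \citet{ergen}.
\item We identify the implicit regularizer as sparsity across input-dependent rules for selecting tokens, and we recover softmax heads from the convex solution (Proposition \ref{pr:map}).
\item For scalar outputs, we determine exactly which linear families of positional biases admit a finite reformulation (Theorem \ref{th:necessary}).
\item We prove that the exponent $d^2+n$ in the size of our program is optimal up to a constant factor among all semidefinite formulations (Theorem \ref{th:size}).
\end{itemize}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $e_k$ for a standard basis vector, $\one$ for the all-ones vector and $\ind[\cdot]$ for an indicator. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Softmax acts on each row of a matrix. Table \ref{tab:notation} lists the dimensions.

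\begin{table}[h]
\centering
\caption{Notations.}\label{tab:notation}
\begin{tabular}{ll@{\qquad}ll}
\toprule
$N$ & number of samples & $h$ & number of heads\\
$n$ & number of tokens & $r$ & query and key width\\
$d$ & embedding dimension & $m$ & number of output positions\\
$c$ & outputs per position & $P$ & number of selection patterns\\
\bottomrule
\end{tabular}
\end{table}

\section{Transformer networks}
Let $X_i\in\R^{n\times d}$, $i\in[N]$, be the inputs, with rows $x_{ik}^\top$. We read the output at the last $m$ positions, whose tokens form $\bar X_i\in\R^{m\times d}$. Thus $m=1$ gives one prediction per sequence and $m=n$ gives a sequence-to-sequence model. A head with attention parameters $\theta=(W_q,W_k,B)$ has scores and attention weights
\begin{equation}\label{eq:head}
E_i(\theta)=\bar X_iW_qW_k^\top X_i^\top+B,\qquad A_i(\theta)=\soft(E_i(\theta)).
\end{equation}
Here $W_q,W_k\in\R^{d\times r}$, and the positional bias $B$ ranges over a linear space $\cB\subseteq\R^{m\times n}$. The layer outputs
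\begin{equation}\label{eq:layer}
\hat Y_i=\sum_{j=1}^h A_i(\theta_j)X_iW_{vj}W_{oj},\qquad W_{vj}\in\R^{d\times d_v},\quad W_{oj}\in\R^{d_v\times c},
\end{equation}
where the value width $d_v\ge1$ is arbitrary. A transformer alternates such layers with FCN layers, skip connections and normalization.

\begin{definition}\label{def:complete}
The space $\cB$ is \emph{complete} if there are permutations $\pi_1,\dots,\pi_m$ of $[n]$ such that, for every $g\in\R^n$, the matrix $\Lambda(g)$ with entries $\Lambda(g)_{ak}=g_{\pi_a(k)}$ belongs to $\cB$.
\end{definition}

Examples are one bias per key position ($B=\one b^\top$), an unrestricted matrix $B$, and one bias per relative offset as in \citet{liu}. In the last case the $\pi_a$ are cyclic shifts.

\section{Attention-only networks}\label{sec:main}
Let $Y_i\in\R^{m\times c}$ be targets, let $\cL(\cdot,Y_i)$ be finite, nonnegative and convex, and let $\beta>0$. We study
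\begin{equation}\label{eq:train}
p^*=\inf_{\theta_j,W_{vj},W_{oj}}\ \sum_{i=1}^N\cL(\hat Y_i,Y_i)+\frac\beta2\sum_{j=1}^h\left(\|W_{vj}\|_F^2+\|W_{oj}\|_F^2\right).
\end{equation}
As in problem (5) of \citet{ergen}, the parameters that determine the attention weights are not penalized. That problem is the case $r=0$, $\cB=\R^{n\times n}$ of \eqref{eq:train}, since the matrices $\soft(B)$ are dense among row-stochastic matrices. Unless stated otherwise, $\cB$ is complete in this section.

\subsection{The convex hull of softmax attention}
Call $\theta$ \emph{tie-free} if every row of every $E_i(\theta)$ has a unique largest entry. Replacing each row by the indicator of that entry, an operation called hardmax, gives a tuple of $N$ matrices. We call this tuple a \emph{selection pattern}, and we list the distinct patterns as
\[
S_p=(S_{1p},\dots,S_{Np}),\qquad S_{ip}\in\{0,1\}^{m\times n},\qquad p\in[P].
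\]
The list depends on the inputs but not on the targets.

\begin{lemma}\label{le:hull}
For every $\theta$ there is a probability vector $\lambda(\theta)\in\R^P$ such that
\begin{equation}\label{eq:mixture}
A_i(\theta)=\sum_{p=1}^P\lambda_p(\theta)S_{ip}\qquad\text{for all } i\in[N].
\end{equation}
Conversely, every $S_p$ is a limit of tuples $(A_i(\theta))_{i\in[N]}$. Moreover, $P\le(Nmn^2)^{d^2+\dim\cB}$.
\end{lemma}

The weights in \eqref{eq:mixture} depend on neither the sample nor the query position. They can therefore be moved into the value and output weights.

\subsection{Convex optimization for softmax attention}
We begin with scalar targets, $m=c=1$. Pattern $p$ then selects one token $k_p(i)$ from each sample $i$.

\begin{theorem}\label{th:scalar}
Let $m=c=1$ and $h\ge N$. For every dataset and every $r\ge0$,
\begin{equation}\label{eq:scalar}
p^*=\min_{z_p\in\R^d}\ \sum_{i=1}^N\cL\Big(\sum_{p=1}^P z_p^\top x_{i,k_p(i)},\,y_i\Big)+\beta\sum_{p=1}^P\|z_p\|_2 .
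\end{equation}
\end{theorem}

For $r=0$ the patterns are the $n$ constant rules $k_p(i)=p$, and \eqref{eq:scalar} is the group Lasso over positions of \citet[Theorem 1]{ergen}. For $r\ge1$ the penalty promotes sparsity across rules that depend on the input, and the model is strictly richer. For example, take $n=2$, $d=1$ and the samples $(0,1),(1,1),(2,1)$ with labels $1,1,2$. No linear model fits these labels, while the single rule that selects a largest token fits them exactly.

\subsection{Extension to vector and sequence outputs}
With several outputs, standard weight decay induces a sum of nuclear norms.

\begin{theorem}\label{th:vector}
Let $h\ge Nmc$. For every dataset and every $r\ge0$,
\begin{equation}\label{eq:vector}
p^*=\min_{Z_p\in\R^{d\times c}}\ \sum_{i=1}^N\cL\Big(\sum_{p=1}^P S_{ip}X_iZ_p,\,Y_i\Big)+\beta\sum_{p=1}^P\|Z_p\|_* .
\end{equation}
\end{theorem}

If $d_v=1$ and $\|W_{oj}\|_F^2$ is replaced by $\|W_{oj}\|_1^2$, the same result holds with $\|Z_p\|_*$ replaced by the sum of the Euclidean norms of the columns. For $r=0$ and $m=1$ this is Theorem 2 of \citet{ergen}.

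The infimum in \eqref{eq:train} need not be attained, because softmax weights are never zero. The next result gives networks that approach it exponentially fast.

\begin{proposition}\label{pr:map}
From a solution of \eqref{eq:vector} one can extract at most $Nmc$ tuples $(p_j,\alpha_j,u_j,v_j)$, with $\alpha_j>0$ and unit vectors $u_j,v_j$, that have the following property. Let $(Q_j,K_j,B_j)$ realize pattern $p_j$, scaled so that the largest score in each row exceeds the others by at least one. For $t\ge0$, the heads
\[
\theta_j=(\sqrt t\,Q_j,\sqrt t\,K_j,tB_j),\qquad W_{vj}=\sqrt{\alpha_j}\,u_je_1^\top,\qquad W_{oj}=\sqrt{\alpha_j}\,e_1v_j^\top
\]
have objective value at most $p^*+Ce^{-t}$, where $C$ is independent of $t$. Consequently, adding $\frac\gamma2\sum_j(\|W_{qj}\|_F^2+\|W_{kj}\|_F^2)$ to \eqref{eq:train} changes its value by $O(\gamma\log(1/\gamma))$ as $\gamma\to0$.
\end{proposition}

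No explicit bias is needed when positions can be decoded linearly from the tokens. This is the case, for example, when linearly independent positional encodings are concatenated to them.

\begin{corollary}\label{co:plain}
Let $\cB=\{0\}$ and $r=d$. If some $U\in\R^{d\times n}$ satisfies $X_iU=I_n$ for all $i$, then Theorems \ref{th:scalar} and \ref{th:vector} still hold.
\end{corollary}

\subsection{Softmax attention with FCN layers}
Following \citet{ergen}, we next add a gated ReLU, whose gates are fixed before training. Let $D_{il}\in\{0,1\}^{m\times m}$ be the diagonal matrix of gate $l\in[L]$ on sample $i$. Each gate acts on a sum of $h$ heads:
\begin{equation}\label{eq:gated}
\hat Y_i=\sum_{l=1}^L D_{il}\sum_{j=1}^hA_i(\theta_{lj})X_iW_{vlj}W_{olj}.
\end{equation}

\begin{theorem}\label{th:fcn}
Let $h\ge Nmc$. Training \eqref{eq:gated}, with the penalty of \eqref{eq:train} on all value and output weights, has optimal value
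\begin{equation}\label{eq:fcn}
\min_{Z_{lp}\in\R^{d\times c}}\ \sum_{i=1}^N\cL\Big(\sum_{l=1}^L\sum_{p=1}^P D_{il}S_{ip}X_iZ_{lp},\,Y_i\Big)+\beta\sum_{l=1}^L\sum_{p=1}^P\|Z_{lp}\|_* .
\end{equation}
\end{theorem}

For deep networks with ordinary ReLUs we do not obtain a convex program, but the softmax can still be eliminated.

\begin{corollary}\label{co:deep}
Consider any number of blocks $X\mapsto F(X,\mathrm{Attn}(X))$. In each block, $\mathrm{Attn}$ is a layer \eqref{eq:layer} with $m=n$, $c=d$ and $h\ge Nnd$, penalized as in \eqref{eq:train}, and $F$ is a continuous map with its own parameters and penalty. The optimal training value is unchanged if all softmax heads are replaced by hardmax heads that are tie-free on the training set.
\end{corollary}

\section{Limits of convexification}\label{sec:limits}
Our programs require a complete bias, and their size is exponential in $d^2+n$. We now show that both features are unavoidable, already for scalar regression. In this section $m=c=1$, $r=d\ge1$, $n\ge2$ and $\cL(\hat y,y)=\frac12(\hat y-y)^2$. We fix the inputs and $\beta$, and write $p^*(y)$ for the value of \eqref{eq:train} at the labels $y\in\R^N$.

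A \emph{finite reformulation} is a program with finitely many variables and optimal value $p^*(y)$, whose objective and feasible set are semialgebraic jointly in these variables and $y$. This includes linear, second-order cone and semidefinite programs. The coefficients may depend on the inputs in any way.

\begin{theorem}\label{th:necessary}
Let $\cB\subseteq\R^n$ be a linear space and let $h\ge N$. Problem \eqref{eq:train} has a finite reformulation for every dataset if and only if $\cB+\R\one=\R^n$. If this condition fails, there is a dataset for which $p^*(y)$ is not semialgebraic for any $h\ge1$.
\end{theorem}

Thus the loss of even one direction in the bias destroys finite convexification. This goes beyond the bias-free obstructions of \citet{raikova}, and it concerns the training value itself.

Next, define the \emph{semidefinite size} of the training problem as the least $k$ such that the epigraph $\{(y,t):p^*(y)\le t\}$ is an affine image of an affine slice of the cone of $k\times k$ positive semidefinite matrices.

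\begin{theorem}\label{th:size}
Let $\cB=\R^n$ and $h\ge N\ge n$. The semidefinite size is at most $N^{O(d^2+n)}$. There is an absolute constant $\alpha>0$ such that, for every $n\ge2$ and $d\ge1$, there are datasets with arbitrarily large $N$ whose semidefinite size is at least $N^{\alpha(d^2+n)}$.
\end{theorem}

In particular, no exact semidefinite formulation has size polynomial in $N$, $n$ and $d$, even if $d=1$ or $n=2$. In contrast, the input-independent model needs only $nd$ variables. The proof stores $\Omega(d^2+n)$ discrete variables in one head and then applies the theorem of \citet{lrs}.

\section{Conclusion}
We showed that a softmax attention layer with a complete positional bias can be trained through a finite convex program over token selection patterns. For scalar outputs, the condition on the bias is necessary up to a common shift, and the exponent in the size of the program is optimal up to a constant factor.

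Some limitations remain. Weight decay on queries and keys is covered only through the error bound of Proposition \ref{pr:map}. The convex programs describe one block, and the FCN gates are fixed. Finally, Theorem \ref{th:size} shows that large instances require approximation or assumptions on the data. Guarantees for programs built from a sample of the patterns would be a natural next step.

\begin{thebibliography}{99}
\bibitem[Bochnak et~al.(1998)]{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Ergen et~al.(2022)]{ergen} T.~Ergen, B.~Neyshabur and H.~Mehta. Convexifying transformers: Improving optimization and understanding of transformer networks. arXiv:2211.11052, 2022.
\bibitem[Gouveia et~al.(2013)]{gpt} J.~Gouveia, P.~Parrilo and R.~Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38, 2013.
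\bibitem[Grigoriev(2001)]{grigoriev} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 259, 2001.
\bibitem[Gu and Koenker(2018)]{gu} J.~Gu and R.~Koenker. Nonparametric maximum likelihood methods for binary response models with random coefficients. arXiv:1811.03329, 2018.
\bibitem[Guillemin and Pollack(1974)]{gp} V.~Guillemin and A.~Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.
\bibitem[Kitamura and Stoye(2018)]{kitamura} Y.~Kitamura and J.~Stoye. Nonparametric analysis of random utility models. \emph{Econometrica}, 86, 2018.
\bibitem[Lee et~al.(2015)]{lrs} J.~R.~Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem[Liu et~al.(2021)]{liu} Z.~Liu et al. Swin Transformer: Hierarchical vision transformer using shifted windows. \emph{ICCV}, 2021.
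\bibitem[Marx and Sidiropoulos(2014)]{marx} D.~Marx and A.~Sidiropoulos. The limited blessing of low dimensionality: When $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. \emph{SoCG}, 2014.
\bibitem[McFadden(1974)]{mcfadden} D.~McFadden. Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}. Academic Press, 1974.
\bibitem[Pilanci and Ergen(2020)]{pilanci} M.~Pilanci and T.~Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. \emph{ICML}, 2020.
\bibitem[Raikova(2026)]{raikova} E.~Raikova. The convex hull of scalar softmax attention. arXiv:2612.41648, 2026.
\bibitem[Sahiner et~al.(2022)]{sahiner} A.~Sahiner, T.~Ergen, B.~Ozturkler, J.~Pauly, M.~Mardani and M.~Pilanci. Unraveling attention via convex duality: Analysis and interpretations of vision transformers. \emph{ICML}, 2022.
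\bibitem[Tadipatri et~al.(2025)]{tadipatri} U.~K.~R.~Tadipatri, B.~Haeffele, J.~Agterberg and R.~Vidal. A convex relaxation approach to generalization analysis for parallel positively homogeneous networks. \emph{AISTATS}, 2025.
\bibitem[Vaswani et~al.(2017)]{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{le:hull}}
Let $g_1,\dots,g_n$ be independent standard Gumbel variables, so that each $e^{-g_k}$ is exponential with rate one. For $s\in\R^n$, the variables $e^{-s_k-g_k}$ are independent exponentials with rates $e^{s_k}$. Their minimum is almost surely unique, and
\begin{equation}\label{eq:gumbel}
\Pr\big[k=\arg\max_l(s_l+g_l)\big]=\int_0^\infty e^{s_k}\exp\Big(-u\sum_l e^{s_l}\Big)du=\soft(s)_k .
\end{equation}
Given $\theta=(W_q,W_k,B)$, set $\theta_g=(W_q,W_k,B+\Lambda(g))$. By completeness this is an admissible head, and it is almost surely tie-free. Let $\lambda_p(\theta)$ be the probability that its pattern is $S_p$. The entries within any one row of $\Lambda(g)$ are independent Gumbel variables. Applying \eqref{eq:gumbel} to each row of each $E_i(\theta)$ shows that the expected hardmax of $E_i(\theta_g)$ is $A_i(\theta)$. This is \eqref{eq:mixture}. No independence between rows or samples is used.

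Conversely, let $(Q,K,B)$ realize $S_p$. The head $\theta^t=(\sqrt tQ,\sqrt tK,tB)$ has all scores multiplied by $t$, so we may assume that the largest score of $(Q,K,B)$ in each row leads by at least one. Then
\begin{equation}\label{eq:saturate}
\text{every row of } A_i(\theta^t)-S_{ip}\text{ has $\ell_1$ norm at most }2ne^{-t}.
\end{equation}

Finally, the scores are linear in $(W,B)$, where $W=W_qW_k^\top$. Allowing all $W\in\R^{d\times d}$ can only add patterns. The differences of two scores in a row that are not identically zero define $H\le Nm\binom n2$ hyperplanes in a space of dimension $D=d^2+\dim\cB$. Each pattern is realized on a nonempty open set, which meets an open cell of this arrangement, and a cell determines the pattern. There are at most $\sum_{k\le D}\binom Hk\le(H+1)^D\le(Nmn^2)^D$ cells. \qed

\subsection{Proof of Theorems \ref{th:scalar}--\ref{th:fcn} and Proposition \ref{pr:map}}\label{ap:main}
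Theorems \ref{th:scalar} and \ref{th:vector} are the case $L=1$, $D_{i1}=I_m$ of Theorem \ref{th:fcn}. The objective of \eqref{eq:fcn} is continuous and coercive, so its minimum is attained. Given Lemma \ref{le:hull}, the proof uses the usual norm inequality and Carath\'eodory reduction, as in \citet{pilanci} and \citet{sahiner}.

\textbf{From a network to the convex program.} Given any network \eqref{eq:gated}, put
\[
Z_{lp}=\sum_{j}\lambda_p(\theta_{lj})W_{vlj}W_{olj}.
\]
By \eqref{eq:mixture}, these matrices give the same predictions in \eqref{eq:fcn}. Since each $\lambda(\theta_{lj})$ is a probability vector,
\[
\sum_{l,p}\|Z_{lp}\|_*\le\sum_{l,j}\|W_{vlj}W_{olj}\|_*\le\frac12\sum_{l,j}\left(\|W_{vlj}\|_F^2+\|W_{olj}\|_F^2\right).
\]
Hence \eqref{eq:fcn} is a lower bound for every $h$.

\textbf{Reducing the number of terms.} Given any $(Z_{lp})$, singular value decompositions write the predictions as $\sum_j\alpha_jT_j$, where $\alpha_j>0$, $\sum_j\alpha_j=\sum_{l,p}\|Z_{lp}\|_*$, and
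\[
T_j=\big(D_{il_j}S_{ip_j}X_iu_jv_j^\top\big)_{i\in[N]}\in\R^{Nmc}
\]
with unit vectors $u_j,v_j$. If there are more than $Nmc$ terms, choose $\eta\ne0$ with $\sum_j\eta_jT_j=0$ and $\sum_j\eta_j\ge0$. Some $\eta_j$ is positive. Replace $\alpha$ by $\alpha-s\eta$, where $s=\min_{\eta_j>0}\alpha_j/\eta_j$. This removes a term, preserves nonnegativity and the predictions, and does not increase $\sum_j\alpha_j$. Repeating it leaves at most $Nmc$ terms.

\textbf{From the convex program to a network.} Apply the reduction to a minimizer. For each term, attach the head of Proposition \ref{pr:map} to gate $l_j$, and set all other weights to zero. The penalty is $\beta\sum_j\alpha_j\le\beta\sum_{l,p}\|Z_{lp}\|_*$. By \eqref{eq:saturate}, the predictions differ from those of the minimizer by $O(e^{-t})$. A finite convex function is Lipschitz on bounded sets, so the objective exceeds the value of \eqref{eq:fcn} by at most $Ce^{-t}$. Letting $t\to\infty$ proves the theorems. The additional penalty on queries and keys is $O(\gamma t)$, and $t=\log(1/\gamma)$ gives the last claim of the proposition.

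For the squared $\ell_1$ variant, the column norms of $uv^\top$ sum to $\|u\|_2\|v\|_1\le\frac12(\|u\|_2^2+\|v\|_1^2)$. The same proof applies with the decomposition into columns in place of the singular value decomposition. \qed

\subsection{Proof of Corollaries \ref{co:plain} and \ref{co:deep}}
If $X_iU=I_n$, then $\bar X_i(U\one)(Ub)^\top X_i^\top=\one b^\top$ for all $i$ and $b\in\R^n$. For $r=d$ the product $W_qW_k^\top$ is arbitrary, so it can absorb $(U\one)(Ub)^\top$. The bias-free layer therefore has the same set of score tuples as the layer with the complete bias $\{\one b^\top\}$. This proves Corollary \ref{co:plain}.

For Corollary \ref{co:deep}, take a softmax network. Apply the first two steps of Appendix \ref{ap:main} to each layer, using its inputs on the training set as the data. This gives at most $Nnd$ tie-free hardmax heads with the same training outputs and no larger penalty. The remaining heads receive zero values and any tie-free scores.

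Conversely, take a tie-free hardmax network, multiply all scores by $t$ and use softmax. If the inputs of a layer converge to their hardmax values as $t\to\infty$, then its unscaled score gaps are eventually bounded away from zero, so its outputs converge too. Induction over the blocks shows that the loss converges. The penalty does not depend on $t$. \qed

\subsection{Proof of Theorem \ref{th:necessary}}
Adding a multiple of $\one$ to the bias does not change a head. So if $\cB+\R\one=\R^n$, Theorem \ref{th:scalar} gives a finite reformulation.

Suppose now that some $\xi^0\in\R^n$ lies outside $\cB+\R\one$. We use two standard facts \citep{bcr}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial. By the first fact, a finite reformulation makes $p^*$ semialgebraic, so it suffices to find a dataset for which it is not.

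By padding with zero coordinates, we may take $d=1$. By centering, we may assume $\cB\perp\one$. A head is then given by $\omega=(w,b)\in\Omega=\R\times\cB$, with $w=W_qW_k^\top$. Let $D=\dim\Omega$ and
\[
f_\xi(\omega)=\xi^\top\soft(w\xi+b),\qquad\text{so that}\quad f_{\xi+a\one}=f_\xi+a .
\]
On a sample $x\in\R^n$ with last entry one, the head outputs a multiple of $f_x(\omega)$.

\textbf{The dataset.} Let $\rho(\omega)$ be the largest entry of $w\xi^0+b$ minus its smallest entry. By the choice of $\xi^0$, this is a norm on $\Omega$. Choose $\delta>0$ with $\delta|w|\le\rho(\omega)/2$ for all $\omega$. We take three groups of samples:
\begin{itemize}
\item[(a)] $\xi^\epsilon+(1-\xi^\epsilon_n)\one$, where $\xi^\epsilon=\xi^0+\delta\epsilon$ and $\epsilon\in\{0,1\}^n$;
\item[(b)] $\one+\tau e_k$ for $k\in[n-1]$ and $\tau\in\{1,2\}$;
\item[(c)] $\one+\tau_je_1$ for $j\in[D+1]$, where the $\tau_j$ are linearly independent over $\mathbb Q$.
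\end{itemize}
Let $F:\Omega\to\R^N$ list the functions $f_x$ for these samples. It is bounded and smooth. With $\sigma(u)=1/(1+e^{-u})$ and $\ell_k(b)=\sigma^{-1}(\soft(b)_k)$, we have
\begin{equation}\label{eq:logit}
f_{\one+\tau e_k}(\omega)=1+\tau\,\sigma\big(\tau w+\ell_k(b)\big).
\end{equation}
The coordinates (b) thus determine $w$ and $\soft(b)$, and hence the centered vector $b$, through smooth formulas. So $F$ is injective and its Jacobian $F'$ has rank $D$ everywhere.

\textbf{Step 1: the dual constraint.} Let $\nu(y)=\sup_\omega|y^\top F(\omega)|$. A network outputs $\hat y=\sum_j\alpha_jF(\omega_j)$, and its least penalty for given coefficients is $\beta\sum_j|\alpha_j|$. Its objective is then
\[
\tfrac12\|y\|_2^2+\tfrac12\|\hat y\|_2^2+\sum_j\big(\beta|\alpha_j|-\alpha_jy^\top F(\omega_j)\big).
\]
If $\nu(y)\le\beta$, the zero network is optimal. Otherwise one head with a small coefficient does better. Hence, for every $h\ge1$, we have $p^*(y)=\frac12\|y\|_2^2$ exactly when $\nu(y)\le\beta$. Assume for contradiction that $p^*$ is semialgebraic. Then so is $\{\nu\le\beta\}$, and by positive homogeneity so is $\nu$.

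\textbf{Step 2: labels that favor finite parameters.} Let $y_0$ have entries $(-1)^{n-|\epsilon|}$ on the samples (a), where $|\epsilon|=\sum_k\epsilon_k$, and zeros elsewhere. The shifts $1-\xi_n^\epsilon$ do not depend on $\epsilon_1$, so they cancel, and
\[
\phi(\omega):=y_0^\top F(\omega)=\sum_\epsilon(-1)^{n-|\epsilon|}f_{\xi^\epsilon}(\omega).
\]
We first show that $\phi$ vanishes at infinity. Let $k$ index a smallest entry of $w\xi^0+b$. By the choice of $\delta$, token $k$ has softmax weight at most $e^{-\rho(\omega)/2}$ for every $\epsilon$. Deleting this token therefore changes each $f_{\xi^\epsilon}$ by $O(e^{-\rho(\omega)/2})$. After the deletion the values do not depend on $\epsilon_k$, so their alternating sum is zero. Thus $\phi(\omega)=O(e^{-\rho(\omega)/2})$.

Next, $\phi=\partial G/\partial w$, where
\[
G(w,b)=\sum_\epsilon(-1)^{n-|\epsilon|}\log\sum_ke^{w\xi^\epsilon_k+b_k}
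=(-1)^{n-1}(n-1)!\,w^n\int_{\xi^0+[0,\delta]^n}\prod_{k=1}^n\soft(w\xi+b)_k\,d\xi .
\]
The second equality integrates the mixed derivative $\partial_{\xi_1}\cdots\partial_{\xi_n}$ over the box. Since $G$ vanishes exactly when $w=0$, the function $\phi$ is not identically zero.

Let $M=\max|\phi|>0$. The set $\Omega_0=\{|\phi|\ge M/2\}$ is compact. Let $U$ be the open ball of labels with $\|y-y_0\|_2\sup\|F\|_2<M/4$. For $y\in U$, the supremum defining $\nu(y)$ is attained, and only in $\Omega_0$.

\textbf{Step 3: the maximizers fill an open set.} Since $F'$ has rank $D$, the map $(y,\omega)\mapsto F'(\omega)^\top y$ is a submersion. By parametric transversality \citep{gp}, for almost every $y$ all critical points of $y^\top F$ are nondegenerate. The finite convex function $\nu$ is also differentiable almost everywhere. Choose $y_1\in U$ with both properties.

If $(s,\omega)\in\{\pm1\}\times\Omega$ maximizes $s\,y_1^\top F(\omega)$, then $sF(\omega)=\nabla\nu(y_1)$. The coordinates (b) of $F$ are positive and $F$ is injective, so the maximizer $(s_1,\omega_1)$ is unique. By compactness, the maximizers for $y$ near $y_1$ are near $(s_1,\omega_1)$. By the implicit function theorem, $y^\top F$ has a unique critical point $\omega(y)$ near $\omega_1$, and it depends smoothly on $y$. The Jacobian of $\omega(y)$ is $-H^{-1}F'^\top$, where $H$ is the Hessian of $y^\top F$, so it has rank $D$. Hence, on a small open ball $V$ around $y_1$,
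\[
\nabla\nu(y)=s_1F(\omega(y)),\qquad\text{and}\qquad O=\omega(V)\text{ is open in }\Omega .
\]

\textbf{Step 4: the contradiction.} The set $F(O)=s_1\nabla\nu(V)$ is semialgebraic. Its projection to the $D+1$ coordinates (c) is a smooth image of a $D$-dimensional set, so it has measure zero. These coordinates therefore satisfy a nonzero polynomial relation on $O$.

Fix $b$ and let $(w,b)$ range over a segment in $O$. By \eqref{eq:logit}, coordinate $j$ is a nonconstant fractional linear function of $e^{\tau_jw}$. Clearing denominators gives a nonzero polynomial that vanishes at $(e^{\tau_1w},\dots,e^{\tau_{D+1}w})$ on an interval of $w$. Its monomials are exponentials with distinct frequencies, because the $\tau_j$ are independent over $\mathbb Q$. Such exponentials are linearly independent, a contradiction. \qed

\subsection{Proof of Theorem \ref{th:size}}
Let $\Phi_p\in\R^{N\times d}$ have rows $x_{i,k_p(i)}^\top$. By Theorem \ref{th:scalar},
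\begin{equation}\label{eq:value}
p^*(y)=\min_{z_p}\ \tfrac12\Big\|y-\sum_p\Phi_pz_p\Big\|_2^2+\beta\sum_p\|z_p\|_2 .
\end{equation}
Schur complements represent the epigraph with $P$ blocks of size $d+1$, one block of size $N+1$ and one scalar inequality. Together with Lemma \ref{le:hull}, this gives the upper bound.

For the lower bound, we construct a polytope with no small semidefinite representation and show that it is an affine image of a slice of the epigraph. The semidefinite size of a convex set is defined as in Section \ref{sec:limits}. It does not increase under affine slices or images.

\subsubsection*{A hard polytope}
For $f:\{0,1\}^\mu\to\R_{\ge0}$, let $\dsos f$ be the least $k$ such that $f$ agrees on the cube with a sum of squares of polynomials of degree at most $k/2$. The psd rank of a nonnegative matrix is the least $k$ such that its entries can be written as $\operatorname{trace}(U_aV_b)$ with $k\times k$ positive semidefinite $U_a,V_b$. We use three published results.

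\begin{fact}[\citealp{gpt}]\label{fa:gpt}
If a polytope has semidefinite size $k$, then any matrix obtained by evaluating affine functions that are nonnegative on it at points of the polytope has psd rank at most $k+1$.
\end{fact}

\begin{fact}[{\citealp[Theorem 1.8]{lrs}}]\label{fa:lrs}
For $f:\{0,1\}^\mu\to\R_{\ge0}$ there is $C_f>0$ such that, for $K\ge2\mu$, the matrix with entries $f(x_{s_1},\dots,x_{s_\mu})$, indexed by $1\le s_1<\dots<s_\mu\le K$ and $x\in\{0,1\}^K$, has psd rank at least $C_f(K/\log K)^{(\dsos f-2)/4}$.
\end{fact}

\begin{fact}[\citealp{grigoriev}]\label{fa:tseitin}
There is a constant $\Delta_0$ such that, for all large $M$, some unsatisfiable system of parity equations in at most $M$ Boolean variables needs sum-of-squares refutations of degree $\Omega(M)$. Each equation has at most $\Delta_0$ variables and each variable occurs in two equations. These are the Tseitin systems on bounded-degree expanders.
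\end{fact}

Write these equations as $\sum_{a\in T}x_a\equiv c_T\pmod 2$, with $c_T\in\{0,1\}$. Introduce new bits $x'_{Tj}$ and put
\[
f=\sum_T\Big(\sum_{a\in T}x_a-2\sum_{j=1}^{\Delta_0}x'_{Tj}-c_T\Big)^2-1 .
\]
Some equation is always violated, and its term is the square of an odd integer, so $f\ge0$. The substitution $x'_{Tj}=\ind[\sum_{a\in T}x_a\ge2j]$ has degree at most $\Delta_0$ and turns $f$ into the number of violated equations minus one. A sum-of-squares representation of the latter is a refutation, so Fact \ref{fa:tseitin} gives $\dsos f=\Omega(M)$.

Let $\Gamma$ be the graph that joins two variables when they occur in a common square. It has $\mu=O(M)$ vertices, which we label by $[\mu]$, no isolated vertex, and degrees at most $\Delta=4\Delta_0$. Since $f$ is quadratic, it is a sum of functions $f_{kl}$ of two bits over the edges $kl$ of $\Gamma$. Define
\[
\chi(s)=\big(\ind[s_k=j,\ s_l=j']\big)_{kl\in\Gamma,\ j,j'\in[K]},\qquad
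\mathcal Q=\conv\{\chi(s):s\in[K]^\mu\}.
\]
For $x\in\{0,1\}^K$, the linear function with coefficients $f_{kl}(x_j,x_{j'})$ takes the value $f(x_{s_1},\dots,x_{s_\mu})\ge0$ at $\chi(s)$. By Facts \ref{fa:gpt} and \ref{fa:lrs}, for $M$ above an absolute constant and $K$ large enough in terms of $M$,
\begin{equation}\label{eq:hard}
\mathcal Q\text{ has semidefinite size at least }K^{\Omega(M)},
\end{equation}
with an absolute implied constant.

\subsubsection*{Slices of the epigraph}
Let $v\in\R^N$ satisfy $\max_p\|\Phi_p^\top v\|_2>0$. Call $p$ \emph{active} if it attains this maximum, and for such $p$ let $u_p=\Phi_p^\top v/\|\Phi_p^\top v\|_2$. We claim that
\[
\mathcal F_v=\conv\{\Phi_pu_p:p\text{ active}\}
\]
is an affine image of a slice of the epigraph. Rescale $v$ so that the maximum is $\beta$, and let $v^\top z=\beta$. At $y=v+z$, the objective in \eqref{eq:value} equals
\[
\tfrac12\|v\|_2^2+\beta+\tfrac12\Big\|z-\sum_p\Phi_pz_p\Big\|_2^2+\sum_p\big(\beta\|z_p\|_2-v^\top\Phi_pz_p\big).
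\]
The last two terms are nonnegative. They vanish exactly when $z=\sum_p\Phi_pz_p$, with $z_p=\lambda_pu_p$, $\lambda_p\ge0$, for active $p$ and $z_p=0$ otherwise. In that case $v^\top z=\beta$ means $\sum_p\lambda_p=1$. Therefore
\[
\mathcal F_v=\big\{z:\ v^\top z=\beta,\ \ p^*(v+z)\le\tfrac12\|v\|_2^2+\beta\big\},
\]
which proves the claim. It remains to build data and $v$ such that $\mathcal Q$ is a linear image of $\mathcal F_v$.

\subsubsection*{Probes}
Given $q\in\R^d$, $\tau>0$ and $\xi_1,\dots,\xi_n\in\R^d$ with $\xi_n=0$, add two samples to the dataset. Sample $i$ has tokens $q+\tau\xi_k$, and sample $i'$ has all tokens equal to $q$. We call $a=(e_i-e_{i'})/\tau$ a \emph{probe}. If pattern $p$ is realized by $W=W_qW_k^\top$ and the bias $b$, then
\begin{equation}\label{eq:probe}
\Phi_p^\top a=\xi_{k^*},\qquad k^*=\arg\max_k\big(\tau\,q^\top W\xi_k+b_k\big).
\end{equation}
For any $a\in\R^N$ we call $\Phi_p^\top a$ its \emph{response}. We combine probes into \emph{tests}, whose sum is $v$, and \emph{readers}, which are the coordinates of the map onto $\mathcal Q$.

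\subsubsection*{Construction 1: $d=1$ and $n=\mu+1$}
Here $s$ is stored in the bias. All probes have $q=1$. Patterns are realized on open sets, so we may assume that the scalar $W$ is nonzero. For $k\in[\mu]$, put $\zeta_k=(\max_{l\ne k}b_l-b_k)/W$.

Take $\xi_k=1$ and all other $\xi_l=0$. For $0<t<t'$, by \eqref{eq:probe}, the probe at $\tau=t'$ minus the probe at $\tau=t$ has response
\[
\sign(W)\,\ind[t<\zeta_k<t'].
\]
Test $k$ is the sum of these differences over the $K$ disjoint intervals of radius $1/8$ centered at $(K+1)^kj$, $j\in[K]$. It \emph{passes} if $\zeta_k$ lies in one of them. The response of $v$ is $\sign(W)$ times the number of tests that pass.

Suppose all tests pass, so that all $\zeta_k>0$. If $W<0$, each of the $\mu\ge2$ numbers $b_k$ would be the strict maximum of $b$, which is impossible. So we may rescale to $W=1$, and then $b_n$ is the strict maximum. For a unique $s\in[K]^\mu$, each $\zeta_k=b_n-b_k$ is within $1/8$ of $(K+1)^ks_k$.

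For an edge $kl$ with $k>l$, take $\xi_k=R+1$, $\xi_l=R$ and all other entries zero, where $R=2(K+1)^{\mu+1}$. For $\tau\ge2/3$ we have $\tau R>\zeta_l$, so the selected token is $k$ or $l$. The response is thus $R+\ind[\tau>\zeta_k-\zeta_l]$. The numbers
\[
t_{jj'}=(K+1)^kj-(K+1)^lj',\qquad j,j'\in[K],
\]
are distinct positive integers, and $\zeta_k-\zeta_l$ is within $1/4$ of $t_{s_ks_l}$. Define the reader for $(kl,j,j')$ as the probe at $t_{jj'}+1/3$ minus the probe at $t_{jj'}-1/3$. Its response is $\ind[s_k=j,\ s_l=j']$.

Every $s\in[K]^\mu$ arises from the head $W=1$, $b_n=0$, $b_k=-(K+1)^ks_k$. This head passes all tests, and it is tie-free because no value of $\tau$ is an integer. Hence the active patterns are exactly those that pass all tests. They have $u_p=1$, and the readers map $\mathcal F_v$ onto $\mathcal Q$.

\subsubsection*{Construction 2: $n=2$ and $d=O(\sqrt\mu)$}
Here $s$ is stored in $W$. A bilinear form $q^\top W\xi$ can combine two entries in the same row or column, so we first lay out $\Gamma$ in a grid. Related embeddings into Hamming graphs are used for running-time lower bounds, for example by \citet{marx}.

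Color the vertices properly with $\Delta+1$ colors, and split the color classes into groups of at most $\lceil\sqrt\mu\rceil$ vertices, using at most $\sqrt\mu+\Delta+1$ groups. These groups are the rows. Assign columns to the edges greedily, so that edges meeting a common row get different columns. At most $2\Delta\lceil\sqrt\mu\rceil$ columns are needed, so the grid fits in a $d\times d$ matrix with $d=O(\sqrt\mu)$. To each incident pair of a vertex and an edge, assign the cell in the row of the vertex and the column of the edge. These cells are distinct.

Let $\eta=b_2-b_1$, which we may assume is nonzero, and put $\zeta=W/\eta$. Write $\xi$ for $\xi_1$. For $0<t<t'$, by \eqref{eq:probe}, the probe at $\tau=1/t$ minus the probe at $\tau=1/t'$ has response
\begin{equation}\label{eq:window}
\sign(\eta)\,\ind[t<q^\top\zeta\xi<t']\,\xi .
\end{equation}
Summing over disjoint intervals, we form two kinds of tests.
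\begin{itemize}
\item For each used cell $(a,e)$, take $q=e_a$ and let $\xi$ be the basis vector of column $e$. Test that $\zeta_{ae}$ is within $1/(8K)$ of an element of $[K]$.
\item For each two cells $(a,e)$ and $(a,e')$ of the same vertex, take $q=e_a$ and let $\xi$ have entries $1$ and $K$ in columns $e$ and $e'$, and zeros elsewhere. Test that $\zeta_{ae}+K\zeta_{ae'}$ is within $1/3$ of $(K+1)j$ for some $j\in[K]$.
\end{itemize}
Suppose two entries are within $1/(8K)$ of $j,j'\in[K]$. Then the first plus $K$ times the second is within $1/4$ of the integer $j+Kj'$, which determines $(j,j')$. Hence all tests pass exactly when, for some $s\in[K]^\mu$, every cell of each vertex $k$ is within $1/(8K)$ of $s_k$.

Let the edge $kl$ have column $e$, and let $a,a'$ be the rows of $k,l$. The reader for $(kl,j,j')$ is the difference of probes in \eqref{eq:window} with $q=e_a+Ke_{a'}$, with $\xi$ the basis vector of column $e$, and with the interval of radius $1/3$ around $j+Kj'$.

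Every $s$ arises from the head with $\eta=1$ whose matrix $W$ has $s_k$ in the cells of $k$ and zeros elsewhere. This head is tie-free because no interval endpoint is an integer. Let $\bar\xi$ be the sum of the vectors $\xi$ over all tests. The response of $v$ is $\sign(\eta)$ times their sum over the tests that pass. These vectors are nonzero and entrywise nonnegative, so the response has norm at most $\|\bar\xi\|_2$, with equality exactly when all tests pass. The active patterns therefore have $u_p=\sign(\eta)\bar\xi/\|\bar\xi\|_2$. The inner product of the reader with $\Phi_pu_p$ is then
\[
\ind[s_k=j,\ s_l=j']\cdot\bar\xi_e/\|\bar\xi\|_2 .
\]
Since $\bar\xi_e>0$, the rescaled readers map $\mathcal F_v$ onto $\mathcal Q$.

\subsubsection*{Completing the proof}
Either dataset can be padded with zero coordinates and with copies of the last token. This does not change $p^*$, because the biases of identical tokens enter the softmax only through the sum of their exponentials. Given $n$ and $d$, we may thus take $M=\Omega(n)$ in Construction 1 or $M=\Omega(d^2)$ in Construction 2. The better choice has $M=\Omega(d^2+n)$.

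Both constructions use $K^2\le N=O(\mu K^2)$ samples, so $N\le K^3$ for large $K$. When $d^2+n$ exceeds an absolute constant, \eqref{eq:hard} gives semidefinite size $N^{\Omega(d^2+n)}$. In the finitely many remaining cases, the epigraph has dimension $N+1$, so its semidefinite size is at least $\sqrt N$. Decreasing $\alpha$ covers these cases. \qed

\end{document}
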